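# How Many Votes Does an Oblique Density Forest Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive oblique density forest of Hang and Wen (2019) grows each tree by voting. It draws $t$ training points, selects the cell containing most of them, and cuts that cell by a random hyperplane through the centroid of the winning points. We determine how $t$ affects the rate of convergence for $\alpha$-Hölder densities bounded away from zero on $[0,1]^d$, $d\ge2$, when the numbers of trees and of scored candidates are fixed. Under the $L_1$-norm, the minimax exponent is attained for every $t$. Under the $L_\infty$-norm, every fixed $t$ gives the exact exponent $\alpha/(2\alpha+4d-2)$. If about $i^\beta$ votes are cast at step $i$, the exact exponent is an explicit staircase in $\beta$, with jumps at the birthday thresholds $1/2,2/3,3/4,\dots$. If a tree with $p$ cells uses $p^\beta$ votes at every step, the minimax exponent is attained if and only if $\beta\ge1$. These results follow from exact exponents for the smallest volume and the largest diameter of a cell.

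## 1 Introduction

A density estimate is often used to locate modes, level sets or outliers, and such uses need accuracy at every point. For estimators built on random partitions this is a demanding requirement. Their integrated error is governed by typical cells, while their uniform error is governed by the worst cell.

The theory of these estimators has developed along several lines. Lugosi and Nobel (1996) give conditions for the $L_1$-consistency of histograms with data-dependent cells. Minimax regression rates are known for Mondrian forests (Mourtada et al., 2020) and for their oblique counterparts (O'Reilly and Tran, 2021). Both use partitions that ignore the data and have exact scaling laws. Random projection trees depend on the data and satisfy diameter bounds in terms of intrinsic dimension (Dasgupta and Freund, 2008). For the uniform error, Cattaneo et al. (2022) show that cuts near the end of a cell can ruin CART. Bettinger et al. (2026) identify shape regularity as the condition for optimal rates. They show that it fails for a class of random axis-parallel trees, and restore it by constraining the splits.

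Hang and Wen (2019) prove $L_1$ and $L_\infty$ bounds for best-scored forests with purely random axis-parallel partitions. Their best results on most real data sets come from a different construction, the *adaptive oblique partition*, for which they give no theory. This construction has an unusual feature: one small batch of $t$ points decides both which cell is cut and where the cut passes. They leave $t$ as a tuning parameter. We ask whether it can change the rate of convergence, and how large it must be.

Our contributions are as follows. *(i)* We find the extreme geometry of the partition. With $i$ cells, some cell receives $j$ votes once $t$ exceeds $i^{1-1/j}$, and the centroid of $j$ points falls in a cap of relative volume $\varepsilon$ with probability of order $\varepsilon^j$. We show that the integer $j$ determines the exponents of the smallest volume and of the largest diameter. The main step is to prove that moderately bad cuts do not accumulate along a branch. *(ii)* We deduce upper and lower bounds with matching exponents for the uniform error of the forest. They hold for every scoring rule, with the same sample used to build the cells and to fill them.

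Section 2 defines the estimator. Section 3 states and discusses the main results, and Section 4 contains the error analysis. All proofs are in Section 5, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

Fix $d\ge2$, $\alpha\in(0,1]$, $H>0$ and $0<c_0<1<C_0$. Let $\mathcal F$ be the class of densities on $\mathcal X=[0,1]^d$ with
$$c_0\le f\le C_0,\qquad |f(x)-f(y)|\le H\|x-y\|^\alpha .$$
We observe $n$ independent points from the law $\mathrm P$ with density $f\in\mathcal F$, and write $\mathrm D$ for their empirical measure. The volume of a set $K$ is $|K|$, and its *elongation* is
$$\rho(K):=\operatorname{diam}(K)^d/|K|\ge1 .$$
Trees have $p=\lceil n^\gamma\rceil$ cells, where $\gamma\in(0,1)$ is fixed. Constants $c,C$ may change from line to line and do not depend on $n$ or $f$. Throughout, $n$ is sufficiently large.

An event holds *with high probability* (whp) if its probability tends to one uniformly over $\mathcal F$. We write $\xi_n\preceq a_n$ if, for every $\eta>0$, whp $\xi_n\le n^\eta a_n$. The relation $\succeq$ is defined symmetrically, and $\approx$ means that both hold.

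### 2.2 Adaptive Oblique Partitions

A *schedule* is a deterministic sequence of positive integers $t_1,\dots,t_{p-1}$, which may depend on $n$. Start from $\mathcal A_1=\{\mathcal X\}$. Step $i$ turns $\mathcal A_i$ into $\mathcal A_{i+1}$ as follows.

1. Draw $t_i$ *votes* from the sample, uniformly with replacement.
2. The *winner* $K$ is the cell with the most votes, ties being broken uniformly at random. Let $J_i$ be its number of votes and $G$ their centroid.
3. Draw $W$ uniformly from $[-1,1]^d$. Replace $K$ by its two parts on which $\langle W,x-G\rangle\ge0$ and $\langle W,x-G\rangle<0$.

For $t_i\equiv t$ this is the rule in Section 5.2 of Hang and Wen (2019), with the sampling and tie-breaking conventions made explicit. Let $\mathcal T$ be the set of all cells that ever occur. The *depth* of a cell is its number of proper ancestors.

Put
$$\kappa_j:=j+\frac1{d-1},\qquad \theta_j:=\frac{\kappa_j}{d(1+\kappa_j)},\qquad d_j:=d\Bigl(1+\frac1j\Bigr)\Bigl(1+\frac1{\kappa_j}\Bigr).$$
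Thus $\theta_1=1/(2d-1)$ and $d_1=4d-2$, while $\theta_j\uparrow1/d$ and $d_j\downarrow d$.

**Definition (Order of a Schedule).** Let $j\ge1$ be an integer.

- A schedule is *$j$-large* if $j=1$, or if $t_i\ge i^\beta$ for all $i$, with a fixed $\beta\in(1-1/j,1]$.
- It is *$j$-small from $q$* if $t_i\le C\max(i,q)^{\beta'}$ for all $i$, with a fixed $\beta'<j/(j+1)$.
- It has *order $j$* if it is $j$-large and $j$-small from $p^{d\theta_j}$.

Every fixed $t$ has order one. The schedule $t_i=\lceil i^\beta\rceil$ has order $j$ when $(j-1)/j<\beta<j/(j+1)$.

### 2.3 Best-scored Density Trees and Forest

The density tree equals $\mathrm D(K)/|K|$ on each $K\in\mathcal A_p$ of positive volume. Volumes are computed exactly, and $\|\cdot\|_\infty$ is the essential supremum on $\mathcal X$.

Fix integers $k,m\ge1$. Grow $m$ groups of $k$ trees, independently given the sample. Select one tree from each group, and let $\hat f$ be the average of the selected trees. The selection rule is arbitrary. It may be cross-validated likelihood, as in Hang and Wen (2019), or an oracle that knows $f$.

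## 3 Main Results and Statements

### 3.1 Results on the Geometry of the Partition

**Theorem 1.** *If the schedule has order $j$ and $\gamma<j/(j+1)$, then*
$$\max_{K\in\mathcal A_p}|K|\approx p^{-1},\qquad \min_{K\in\mathcal A_p}|K|\approx p^{-1-1/j},\qquad \max_{K\in\mathcal A_p}\operatorname{diam}K\approx p^{-\theta_j}.$$

### 3.2 Results on Convergence Rates under $L_1$-Norm

**Theorem 2.** *For every schedule, $\|\hat f-f\|_1\preceq p^{-\alpha/d}+\sqrt{p/n}$. In particular, $\gamma=d/(2\alpha+d)$ gives the minimax exponent $\alpha/(2\alpha+d)$.*

### 3.3 Results on Convergence Rates under $L_\infty$-Norm

**Theorem 3.** *Let $\varepsilon_n:=p^{-\alpha\theta_j}+\sqrt{p^{1+1/j}/n}$.*

*(i) If the schedule is $j$-large and $\gamma<j/(j+1)$, then $\|\hat f-f\|_\infty\preceq\varepsilon_n$.*

*(ii) If the schedule has order $j$, then for every $\gamma\in(0,1)$ and $\eta>0$ there are $f_n\in\mathcal F$ under which, with probability tending to one,*
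$$\|\hat f-f_n\|_\infty\ge n^{-\eta}\min(1,\varepsilon_n).$$

*Consequently, for a schedule of order $j$, the best worst-case rate over $\gamma\in(0,1)$ is*
$$n^{-\alpha/(2\alpha+d_j)+o(1)},$$
*and it is attained at $\gamma=1/(2\alpha\theta_j+1+1/j)$.*

For Lipschitz densities in the plane and $t_i=\lceil i^\beta\rceil$, the results read as follows, up to factors $n^{o(1)}$. The minimax rate is $n^{-1/4+o(1)}$.

| Range of $\beta$ | Smallest volume | Largest diameter | Best $L_\infty$ rate |
|---|---|---|---|
| $[0,1/2)$ | $p^{-2}$ | $p^{-1/3}$ | $n^{-1/8}$ |
| $(1/2,2/3)$ | $p^{-3/2}$ | $p^{-3/8}$ | $n^{-1/6}$ |
| $(2/3,3/4)$ | $p^{-4/3}$ | $p^{-2/5}$ | $n^{-3/16}$ |
| $(\frac{j-1}{j},\frac j{j+1})$ | $p^{-1-1/j}$ | $p^{-(j+1)/(2j+4)}$ | $n^{-j/(4j+4)}$ |

### 3.4 Convergence Rates for a Constant Number of Votes

**Theorem 4.** *Let $t_i\equiv\lceil p^\beta\rceil$ with $\beta\ge0$.*

*(i) If $\beta\le1/4$, the schedule has order one, so the best $L_\infty$ exponent is $\alpha/(2\alpha+4d-2)$.*

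*(ii) If $\beta<j/(j+1)$, then for every $\gamma\in(0,1)$ and $\eta>0$ there are $f_n\in\mathcal F$ under which, with probability tending to one,*
$$\|\hat f-f_n\|_\infty\ge n^{-\alpha/(2\alpha+d+d/j)-\eta}.$$

*(iii) If $\beta\ge1$ and $\gamma=d/(2\alpha+d)$, then $\|\hat f-f\|_\infty\preceq n^{-\alpha/(2\alpha+d)}$.*

The minimax $L_\infty$ rate is $(\log n/n)^{\alpha/(2\alpha+d)}$ (Khas'minskii, 1978). Its exponent is therefore attained if and only if $\beta\ge1$.

### 3.5 Comments and Discussions

The $L_\infty$ bound of Hang and Wen (2019) for purely random partitions has exponent about $\alpha/(2\alpha+157d)$, and does not need $f$ to be bounded below. On $\mathcal F$, their oblique rule replaces $157d$ by exactly $4d-2$, and enough votes replace it by $d$. Unlike the trees of Bettinger et al. (2026), the rule never inspects the shape of a cell and imposes no minimal leaf size. Their guarantees are sharper in the lower-order factors, which we do not track.

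The partition is related to several splitting processes. With one vote drawn from the uniform law, it is a cell division model of the kind considered by Cowan (2010) and Martínez and Nagel (2023); see also Vazquez (2026) for the planar case. The volumes are then uniform spacings, so the exponent $p^{-2}$ is classical. We are not aware of an earlier determination of the largest diameter, even in that case. Kakutani's scheme and the processes of Maillard and Paquette (2016) select an interval by comparing lengths, whereas a plurality vote sees sizes only through coincidences. The thresholds $i^{1-1/j}$ are those of the multiple birthday problem (Klamkin and Newman, 1967). Following the cell of a uniformly tagged point, as we do below, is a standard device for fragmentations (Bertoin, 2006).

## 4 Error Analysis

Put $\lambda:=(\log n)^5/n$. We shall see that whp every $K\in\mathcal A_p$ with $|K|\ge\lambda$ satisfies
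$$\sup_{x\in K}\Bigl|\frac{\mathrm D(K)}{|K|}-f(x)\Bigr|\le H\operatorname{diam}(K)^\alpha+\sqrt{\lambda/|K|}.\tag{1}$$
The two terms bound the approximation error and the estimation error.

### 4.1 A Fundamental Lemma

Given the sample and $\mathcal A_i$, let $\pi_j(K)$ be the probability that $K$ wins step $i$ with at least $j$ votes, and put $\pi=\pi_1$.

**Lemma 5.** *For fixed $j\ge1$, given the sample and $\mathcal A_i$, the following hold.*

*(i) If $\mathrm D(K)\le1/(2i)$, then $\pi_j(K)\le Ci^{j-1}\mathrm D(K)^j$.*

*(ii) For nondecreasing $\varphi\ge0$, $\ \sum_K\pi(K)\varphi(\mathrm D(K))\ge\frac14\sum_K\mathrm D(K)\varphi(\mathrm D(K))$.*

*(iii) If $t_i\ge i^\beta$ with $\beta\le1$, then $\Pr(J_i<j)\le2\exp(-ci^{1-j(1-\beta)})$.*

*(iv) If $t_i\le Cp^{j/(j+1)}$ and all cells have $\mathrm D(K)\le p^{-1+\zeta}$, where $\zeta>0$, then all cells have $\pi(K)\le Cp^{-1+(j+1)\zeta}$.*

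**Proposition 6.** *For every schedule, $\ \max_{i\le p}\max_{K\in\mathcal A_i} i\,(\mathrm D(K)+|K|)\preceq1$.*

### 4.2 Bounding the Approximation Error Term

The next proposition is the central estimate.

**Proposition 7.** *If the schedule is $j$-large and $1\le\chi<\kappa_j$, then*
$$\sum_{K\in\mathcal T,\ |K|\ge\lambda}|K|\,\rho(K)^{1+\chi}\preceq1.\tag{2}$$
*Moreover, for fixed $s>0$,*
$$\#\{K\in\mathcal A_p:\ |K|\ge\lambda,\ \operatorname{diam}K\ge p^{-s}\}\preceq p^{d(1+\kappa_j)(s-\theta_j)}.\tag{3}$$

Every schedule is $1$-large, so (2) always holds with $\chi=1$.

**Proposition 8.** *If the schedule is $j$-small from $p^{d\theta_j}$, then for every $\eta>0$, whp $\mathcal A_p$ has a cell of positive volume and diameter at least $p^{-\theta_j-\eta}$.*

### 4.3 Bounding the Estimation Error Term

**Proposition 9.** *If the schedule is $j$-large and $\gamma<j/(j+1)$, then $\min_{K\in\mathcal A_p}|K|\succeq p^{-1-1/j}$.*

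Errors of different trees might cancel in the forest, but their discontinuities cannot. A *jump* of a tree is the absolute difference of its values on two cells of positive volume that share a $(d-1)$-dimensional piece of boundary.

**Proposition 10.** *If the schedule is $j$-small from $p$, then $\min_{K\in\mathcal A_p}|K|\preceq\max(p^{-1-1/j},1/n)$, and the largest jump is $\succeq\min\bigl(1,\sqrt{p^{1+1/j}/n}\bigr)$.*

**Lemma 11.** *Almost surely, if a selected tree has a jump $\Delta$, then $\|\hat f-f\|_\infty\ge\Delta/(2m)$.*

## 5 Proofs

### 5.1 Preliminaries

Let $L=\lceil\log^2n\rceil$. Let $\mathcal P$ be the class of intersections of $\mathcal X$ with at most $L+2$ open or closed half-spaces. Its shatter coefficient satisfies $\log S(2n)\le C\log^3n$.

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-2\delta$, all $A\in\mathcal P$ satisfy
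$$|\mathrm D(A)-\mathrm P(A)|\le2\sqrt{\max(\mathrm D(A),\mathrm P(A))\,\log(4S(2n)/\delta)/n}.$$
Take $\delta=1/n$. Then whp the sample is *good*, meaning that for all $A\in\mathcal P$,
$$\begin{aligned}&|\mathrm D(A)-\mathrm P(A)|\le\sqrt{\lambda|A|}&&\text{if }|A|\ge\lambda,\\ &c|A|\le\mathrm D(A)\le C|A|&&\text{if }|A|\ge\lambda/\log n,\\ &\mathrm D(A)\le C\lambda/\log n&&\text{if }|A|<\lambda/\log n.\end{aligned}\tag{4}$$
Unless stated otherwise, we condition on a good sample, and all estimates are uniform over such samples. A cell is *regular* if its depth is at most $L$ and its volume is at least $\lambda$.

In geometric statements we identify cells with their closures. Standard facts on convex bodies are taken from Schneider (2014). For a convex body $K$, let $\operatorname{wd}_K(w)$ be the length of the range of $\langle w,\cdot\rangle$ on $K$. Define the cap
$$K(w,h):=\{x\in K:\langle w,x\rangle\ge\max\nolimits_K\langle w,\cdot\rangle-h\operatorname{wd}_K(w)\}.$$

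**Lemma 12.** *Let $0<h\le1$, $u=|K(w,h)|/|K|$ and $s=\operatorname{diam}K(w,h)/\operatorname{diam}K$.*

*(i) The cap contains a translate of $hK$, and $|K(w,rh)|\le r^d|K(w,h)|$ for $r\ge1$.*

*(ii) $sh^{d-1}/d\le u\le dh$.*

*(iii) For $W$ uniform on $[-1,1]^d$ and $\sigma>0$, $\ \Pr(\operatorname{diam}K(W,h)\ge\sigma\operatorname{diam}K)\le Ch/\sigma^2$.*

**Proof.** *(i)* Use homotheties centered at a maximizer of $\langle w,\cdot\rangle$.

*(ii)* The complementary cap contains a translate of $(1-h)K$, so $u\le1-(1-h)^d\le dh$.

For the lower bound, let $e$ be the direction of a diameter of the cap, and let $V$ be the $(d-1)$-volume of the projection of $K$ on $e^\perp$. By (i), the projection of the cap has volume at least $h^{d-1}V$. Steiner symmetrization along $e$ gives $|K(w,h)|\ge s\operatorname{diam}(K)h^{d-1}V/d$. On the other hand, $|K|\le\operatorname{diam}(K)V$.

*(iii)* Scale so that $\operatorname{diam}K=1$. On the event in question, the cap contains points $x,x'$ whose difference in some coordinate is at least $\sigma'=\sigma/\sqrt d$. By a union bound it suffices to treat the first coordinate.

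Fix $W_2,\dots,W_d$ and regard $\max_K\langle W,\cdot\rangle$ as a function $\psi(y)$ of $y=W_1$. It is convex, and its slopes lie in an interval of length one. Hence the second difference $\psi(y+r)+\psi(y-r)-2\psi(y)$ is nonnegative and has integral at most $r^2$ over $\mathbb R$.

Testing $\psi(y\pm r)$ with $x$ and $x'$ shows that, on the event, this second difference is at least $r\sigma'-2h\sqrt d$. For $r=4h\sqrt d/\sigma'$ this equals $r\sigma'/2$. The set of such $y$ therefore has measure at most $2r/\sigma'\le Ch/\sigma^2$. ∎

**Lemma 13.** *Condition on the past, on a regular winner $K$, and on its number of votes $J\ge j$. For a child $K'$, write $u(K')=|K'|/|K|$.*

*(i) If $\varepsilon|K|\ge\lambda/\log n$, then $\Pr(\min_{K'}u(K')\le\varepsilon\mid W)\le C\varepsilon^j$.*

*(ii) If $1\le\chi<\kappa_j$, then $\ \mathbb E\sum_{K':|K'|\ge\lambda}u(K')\bigl(\rho(K')/\rho(K)\bigr)^{1+\chi}\le C$.*

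**Proof.** The winning votes are independent with law $\mathrm D(\cdot\mid K)$, and are independent of $W$. We treat the child on the positive side, the other being symmetric.

*(i)* We may assume $\varepsilon<1$. Choose $h$ with $|K(W,h)|=\varepsilon|K|$. Measure the distance of each vote below the top of $K$ in units of $\operatorname{wd}_K(W)$. If $u(K')\le\varepsilon$, the mean of these $J$ nonnegative numbers is at most $h$.

By Markov's inequality, at least half of the $j$-subsets of the votes then have mean at most $2h$. Each such subset lies in $K(W,2jh)$. By Lemma 12(i) and (4), a given $j$-subset lies there with probability at most $(C\varepsilon)^j$. The event therefore has probability at most $2(C\varepsilon)^j$.

*(ii)* With $s=\operatorname{diam}K'/\operatorname{diam}K$, the summand is $s^{d(1+\chi)}u^{-\chi}$. Suppose that $\varepsilon/2<u\le\varepsilon$ and $\sigma\le s<2\sigma$, for dyadic $\varepsilon,\sigma\le1$. Only values with $\varepsilon|K|\ge\lambda$ contribute.

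By Lemma 12(ii), $K'\subset K(W,h)$ for $h=\min\{1,(d\varepsilon/\sigma)^{1/(d-1)}\}$. Thus $\operatorname{diam}K(W,h)\ge\sigma\operatorname{diam}K$, which is a condition on $W$ alone. Lemma 12(iii) and part (i) bound the probability of this case by
$$C\varepsilon^jh\sigma^{-2}\le C\varepsilon^{\kappa_j}\sigma^{-3}.$$
The sum $\sum_{\varepsilon,\sigma}\varepsilon^{\kappa_j-\chi}\sigma^{d(1+\chi)-3}$ converges, because $\chi<\kappa_j$ and $d(1+\chi)\ge4$. ∎

By Lemma 13(i) with $j=1$, a cut of a regular cell is *balanced* with probability at least $1/2$. By this we mean that each child receives at least a fixed fraction of the volume and hence, by (4), of the empirical mass.

Let $V_l$ be the sum of $|K|^2$ over cells of depth $l$ and volume at least $\lambda$. Balanced cuts give $\mathbb EV_{l+1}\le(1-c)\mathbb EV_l$ for $l<L$. Let $\mathcal E$ be the event that no cell of depth $L$ has volume at least $\lambda$. Then
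$$\Pr(\mathcal E^c)\le\lambda^{-2}(1-c)^L\le e^{-c\log^2n}.\tag{5}$$
On $\mathcal E$, every cell of volume at least $\lambda$ is regular, which proves (1). Every other cell lies in a cell of depth at most $L$ and volume below $\lambda$, and so has $\mathrm D(K)\le C\lambda$.

### 5.2 Proofs for Section 4.1

**Proof of Lemma 5.** Consider two cells with $x=\mathrm D(K)\le y=\mathrm D(K')$ and $y>0$. We claim that
$$\pi_j(K)\le(4x/y)^j\,\pi(K').\tag{6}$$
Condition on the counts of all other cells, and let $r$ be the number of remaining votes. Let $g(a)$ be the probability that a given one of the two cells wins when it receives $a$ of these votes. The function $g$ is nondecreasing and vanishes for $a<r/2$. Stochastic ordering of binomials gives $\pi(K)\le\pi(K')$, which settles the case $4x\ge y$.

If $4x<y$, put $a_0=\max(j,r/2)$. The conditional value of $\pi_j(K)$ is at most
$$g(r)\sum_{a\ge a_0}\binom ra\frac{x^ay^{r-a}}{(x+y)^r}\le2^r\Bigl(\frac xy\Bigr)^{a_0}g(r)\Bigl(\frac y{x+y}\Bigr)^r\le\Bigl(\frac{4x}y\Bigr)^jg(r)\Bigl(\frac y{x+y}\Bigr)^r .$$
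The factor $g(r)(y/(x+y))^r$ is at most the conditional value of $\pi(K')$. This proves (6).

*(i)* The cells with $\mathrm D(K')\ge1/(2i)$ carry mass at least $1/2$, so $\sum\mathrm D(K')^j\ge ci^{1-j}$ over these cells. Multiply (6) by $y^j$ and sum over them.

*(ii)* Let $\mathcal S$ be the family of cells whose mass exceeds a given level. Sum $y\pi(K)\le4x\pi(K')$ over $K\notin\mathcal S$ and $K'\in\mathcal S$. This gives $\pi(\mathcal S^c)\mathrm D(\mathcal S)\le4\mathrm D(\mathcal S^c)\pi(\mathcal S)$, and hence $\mathrm D(\mathcal S)\le4\pi(\mathcal S)$. Integrate over the level sets of $\varphi$.

*(iii)* A Poisson variable of mean $i^\beta/2$ is at most $t_i$ with probability at least $1/2$. By monotonicity in the number of votes,
$$\Pr(J_i<j)\le2\exp\Bigl(-\sum_K\psi\bigl(i^\beta\mathrm D(K)/2\bigr)\Bigr),\qquad\psi(x):=-\log\Pr(\operatorname{Poisson}(x)<j).$$
Gamma survival functions are log-concave, so $\psi$ is convex. Also $\psi(x)\ge cx^j$ on $[0,1]$. Jensen's inequality over the $i$ cells gives the claim.

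*(iv)* A cell receives more than $j$ votes with probability at most $(t_i\mathrm D(K))^{j+1}\le Cp^{-1+(j+1)\zeta}$. At least $p^{1-\zeta}/2$ cells have mass at least $1/(2p)$, so one of them, $K'$, has $\pi(K')\le2p^{-1+\zeta}$. Exchanging the counts of $K$ and $K'$ shows that $K$ wins with at most $j$ votes with probability at most $(2p^\zeta)^j\pi(K')$. ∎

**Proof of Proposition 6.** For an integer $\nu\ge2$, put $S_\nu(i)=\sum_{K\in\mathcal A_i}\mathrm D(K)^\nu$. No cut increases this sum, and a balanced cut of $K$ lowers it by at least $c\mathrm D(K)^\nu$.

The cells of mass at least $1/(2p)$ contribute at least half of $S_{\nu+1}(i)$. They are all regular, except with the probability in (5). Lemma 5(ii) with $\varphi(x)=x^\nu\mathbf 1\{x\ge1/(2p)\}$ gives
$$\mathbb ES_\nu(i+1)\le\mathbb ES_\nu(i)-c\,\mathbb ES_{\nu+1}(i)+e^{-c\log^2n}.$$
The last term can be absorbed because $S_{\nu+1}\ge p^{-\nu}$. By Jensen's inequality, $\mathbb ES_{\nu+1}\ge(\mathbb ES_\nu)^{\nu/(\nu-1)}$. Hence $(\mathbb ES_\nu(i))^{-1/(\nu-1)}$ grows by at least a constant at each step, and
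$$\mathbb ES_\nu(i)\le C_\nu i^{1-\nu}.\tag{7}$$
The probability that $i\mathrm D(K)>n^\eta$ for some $i\le p$ and $K\in\mathcal A_i$ is thus at most $C_\nu p^2n^{-\nu\eta}$. Take $\nu$ large. The bound on volumes follows from (4) and (5). ∎

### 5.3 Proof of Proposition 7

Lemma 13(ii) loses a constant at each cut, and multiplying these constants along a branch would cost at least a power of $n$. We therefore apply it to only a bounded number of cuts, and control the stretches between them geometrically.

**The tagged chain.** Fix $\epsilon>0$. By Lemma 5(iii), there is a constant $i_0$ such that $J_i\ge j$ for all $i\ge i_0$, with probability at least $1-\epsilon$. By Lemma 13(i), there is then a constant $v_0>0$ such that all cells of $\mathcal A_{i_0}$ have volume at least $v_0$, with probability at least $1-\epsilon$. Condition on such an $\mathcal A_{i_0}$.

Take an independent uniform point $Z\in\mathcal X$, and let $K_0$ be its cell in $\mathcal A_{i_0}$. If $K_l$ is eventually cut with at least $j$ winning votes, and the child containing $Z$ is regular, call that child $K_{l+1}$. Otherwise the chain ends at $\tau=l$. Thus $\tau\le L$. Write $\rho_l=\rho(K_l)$ and $u_l=|K_{l+1}|/|K_l|$, and let $W_l$ be the normal that cuts $K_l$.

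Let $\mathcal G_l$ record the construction up to the creation of $K_l$, together with $K_0,\dots,K_l$. Given $\mathcal G_l$, the point $Z$ is uniform in $K_l$ and independent of the later steps. Hence, for every $\mathcal G_l$-measurable set $B$,
$$\Pr(l<\tau,\ W_l\in B\mid\mathcal G_l)\le2^{-d}|B\cap[-1,1]^d|,\tag{8}$$
and by Lemma 13(ii),
$$\mathbb E\bigl[(\rho_{l+1}/\rho_l)^{1+\chi};\ l<\tau\mid\mathcal G_l\bigr]\le C.\tag{9}$$

**Relative distortion.** For $a\le b\le\tau$, define
$$\omega_l(w):=\frac{\operatorname{wd}_{K_l}(w)}{\operatorname{diam}K_l},\qquad R(a,b):=\sup_{w\ne0}\frac{\omega_a(w)}{\omega_b(w)}\ge1 .$$
If $e_l$ is the direction of a diameter of $K_l$, then $|\langle w,e_l\rangle|\le\omega_l(w)\le\|w\|$. We need three deterministic facts:
$$\rho_b/\rho_a\le CR(a,b)^d,\qquad R(l,l+1)\le d/u_l,\tag{10}$$
$$R(a,b)\le(d+1)\max\Bigl\{1,\ \max_{a\le l<b}\frac{\omega_a(W_l)}{\omega_b(W_l)}\Bigr\}.\tag{11}$$
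The first holds because $\operatorname{wd}_K$ is the support function of $K-K$, and $2^d|K|\le|K-K|\le4^d|K|$. The second follows from Lemma 12(i) and (ii).

For (11), call the maximum $Q$ and let $z$ be the center of mass of $K_b$. For every $w$, the value $\langle w,z\rangle$ is at distance at least $\operatorname{wd}_{K_b}(w)/(d+1)$ from both ends of the range of $\langle w,\cdot\rangle$ on $K_b$. Put
$$h=\frac{\operatorname{diam}K_b}{(d+1)Q\operatorname{diam}K_a}\le1 .$$
Then $z+h(K_a-z)$ lies in $K_a$ and on the correct side of each of the cuts $a,\dots,b-1$. It therefore lies in $K_b$, and comparing widths gives (11).

For $T\ge\max(L,2)$, call cut $l$ *mild* if $u_l\ge1/T$. Put $\tilde R(a,b)=R(a,b)$ if $b\le\tau$ and all cuts $a\le l<b$ are mild. Otherwise put $\tilde R(a,b)=0$.

**Lemma 14.** *For every $\nu\ge0$ there is $A=A(\nu,d)$ such that $\mathbb E[\tilde R(a,b)^\nu\mid\mathcal G_a]\le T^A$ for all $a\le b\le L$.*

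**Proof.** The case $\nu=0$ is trivial. We assume the claim for $\nu$ and prove it for $\nu+1/4$. Since $T\ge\max(L,2)$, constants and powers of $L$ can be absorbed into powers of $T$. Choose $\xi\in(0,1)$ and then an integer $M$ such that
$$(1-\xi)(\nu+\tfrac12)\ge\nu+\tfrac13,\qquad\xi(M-d+1)\ge\nu+\tfrac13 .$$

Let $Y(a,l)=\omega_a(W_l)/\omega_l(W_l)$ if $l<\tau$ and $\tilde R(a,l)>0$, and let $Y(a,l)=0$ otherwise. It is bounded both by $\tilde R(a,l)$ and by $\sqrt d/|\langle W_l,e_l\rangle|$. The projection of a uniform point of $[-1,1]^d$ on a unit vector has bounded density. So (8) and the induction hypothesis give
$$\mathbb E[Y(a,l)^{\nu+1/2}\mid\mathcal G_a]\le C\,\mathbb E\bigl[\tilde R(a,l)^\nu|\langle W_l,e_l\rangle|^{-1/2};\ l<\tau\mid\mathcal G_a\bigr]\le CT^A.\tag{12}$$

Suppose that $\tilde R(a,b)\ge x$, where $x^\xi>d+1$. Set $a_1=a$. As long as $R(a_r,b)>x^\xi$, use (11) to choose $l_r\in[a_r,b)$ with
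$$\omega_{a_r}(W_{l_r})/\omega_b(W_{l_r})\ge R(a_r,b)/(d+1),$$
and put $a_{r+1}=l_r+1$. Each chosen index satisfies
$$|\langle W_{l_r},e_b\rangle|\le\omega_b(W_{l_r})\le Cx^{-\xi}.\tag{13}$$
Splitting the ratio at $l_r$ and $l_r+1$, and using (10), we also get
$$R(a_r,b)\le CT\,Y(a_r,l_r)\,R(a_{r+1},b).\tag{14}$$

*Case 1: at least $M$ indices are chosen.* Fix an $x^{-\xi}$-net of the unit sphere with at most $Cx^{\xi(d-1)}$ points. By (13), some point of the net has inner product at most $Cx^{-\xi}$ in absolute value with $M$ of the normals. By (8) and a union bound, this has probability at most $CL^Mx^{-\xi(M-d+1)}$.

*Case 2: the procedure stops after $r<M$ indices.* Then $R(a_{r+1},b)\le x^\xi$, and (14) gives
$$Y(a_1,l_1)\cdots Y(a_r,l_r)\ge x^{1-\xi}(CT)^{-M}.$$
There are at most $ML^M$ possible index sequences. For a fixed sequence, each factor is measurable at the time when the next one starts. By (12), the product has $(\nu+\frac12)$-th moment at most $(CT^A)^M$, and we apply Markov's inequality.

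Together, the two cases give $\Pr(\tilde R(a,b)\ge x\mid\mathcal G_a)\le T^{A'}x^{-\nu-1/3}$ for some $A'=A'(\nu,d)$. Integrating this tail bounds the moment of order $\nu+1/4$. ∎

**Choice of the threshold.** Fix a large integer $r_0$ and an index $b\le L$, and suppose that $b\le\tau$. Put $x_l=\log(1/u_l)/\log n$ and $M_r=\#\{l<b:x_l>2^{-r}\}$. Since $|K_b|\ge1/n$,
$$\sum_r2^{-r}M_r\le2\sum_{l<b}x_l\le2 .$$
Hence some $r\in(r_0,2r_0]$ satisfies
$$2^{-r}(M_r+1)\le3/r_0.\tag{15}$$

Take $T=n^{2^{-r}}$. The chain up to $b$ then consists of $M_r$ cuts that are not mild, and $M_r+1$ possibly empty stretches of mild cuts. By (15), $M_r$ is bounded in terms of $r_0$. So there are only $n^{o(1)}$ possibilities for $r$ and for the positions of those cuts.

Fix one possibility and factor $\rho_b/\rho_0$ accordingly. Apply (9) to the single cuts. Apply (10) and Lemma 14, with $\nu=d(1+\chi)$, to the stretches. Successive conditioning bounds the contribution of this possibility by $(CT^A)^{M_r+1}$. By (15),
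$$\mathbb E[\rho_b^{1+\chi};\ b\le\tau]\le n^{3A/r_0+o(1)} .$$
Here $A$ does not depend on $r_0$, and $r_0$ is arbitrary.

Sum over $b\le L$ and integrate out $Z$. The result bounds the expected sum of $|K|\rho(K)^{1+\chi}$ over all cells that the chain can reach. If $\mathcal E$ holds and $J_i\ge j$ for all $i\ge i_0$, these are all the cells in (2), apart from those cut before step $i_0$. The latter contribute a constant. Markov's inequality proves (2), since $\epsilon$ was arbitrary.

Finally, a cell counted in (3) contributes $\operatorname{diam}(K)^{d(1+\chi)}|K|^{-\chi}$ to (2). By Proposition 6, the count is therefore $\preceq p^{sd(1+\chi)-\chi}$. Let $\chi\uparrow\kappa_j$. ∎

### 5.4 Proofs of the Remaining Results of Section 4

Suppose that the schedule is $j$-small from $q$, where $p^c\le q\le p$, and let $\zeta>0$ be small. Call a step $i\in[q/2,q)$ *typical* if its winner $K$ is regular, $J_i\le j$, and
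$$q^{-1-\zeta}\le|K|\le q^{-1+\zeta}.$$
Each such step is typical with probability $1-o(1)$, uniformly in $i$, for the following reasons.

- By (7), $\Pr(J_i>j)\le t_i^{j+1}\mathbb ES_{j+1}(i)\le Cq^{\beta'(j+1)-j}\to0$.
- Proposition 6 gives the upper bound on $|K|$.
- By (4), (5) and Lemma 5(i), the cells of volume below $q^{-1-\zeta}$ win with total probability at most $Cq^{-\zeta}+o(1)$. On $\mathcal E$, all other cells are regular.

By Markov's inequality, whp a fraction $1-o(1)$ of any prescribed set of these steps is typical.

Typicality is decided before the positions of the winning votes and the normal are examined. So if each typical step has conditional probability at least $y$ of some success, the probability of $M$ typical steps without a success is at most $(1-y)^M$.

We use one further estimate. At a typical step, fix $W$ and let $2\lambda\le v\le|K|$. If all winning votes lie between the caps of volumes $v/2$ and $v$, so does their centroid. Hence, by (4),
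$$\Pr\bigl(\text{the child on the positive side has volume in }[v/2,v]\mid W\bigr)\ge c(v/|K|)^j.\tag{16}$$

**Proof of Proposition 8.** Let $\eta$ be small and $\zeta$ much smaller. Put $q=p^{d\theta_j+\eta}$ and $v=p^{-1-\zeta}$.

By (2) with $\chi=1$, whp only $o(q)$ cells of $\mathcal T$ have $|K|\ge q^{-1-\zeta}$ and $\rho(K)>q^{2\zeta}$. So whp at least $q/4$ steps are typical and have a winner with $\rho(K)\le q^{2\zeta}$. At such a step, $\Delta=\operatorname{diam}K$ satisfies
$$q^{-1-\zeta}\le\Delta^d\le q^{-1+3\zeta}.$$

The polytope $K$ has at most $F=L+2d$ facets, and hence at most $F^{d-1}$ edges. Its first intrinsic volume is at least $\Delta$, and equals the sum over its edges of length times external angle. Thus some edge $E$ has length at least $\Delta F^{1-d}$ and external angle at least $F^{1-d}$.

Let $e$ be the direction of $E$. The normal cone of $E$ lies in $e^\perp$. Its intersection with the ball of radius $1/2$ is convex and has $(d-1)$-volume at least $cF^{1-d}$. It therefore contains a $(d-1)$-dimensional ball $B(w_0,2r)$ with $r=cF^{1-d}$.

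Consider normals $W=w+ye$ with $w\in B(w_0,r)$ and $|y|\le h\le1/2$. They have probability at least $cr^{d-1}h$. For such $W$, for $x_0\in E$ and $x\in K$,
$$\langle W,x-x_0\rangle\le-r\operatorname{dist}(x,x_0+\mathbb Re)+h\Delta .$$
The cap $\{x\in K:\langle W,x-x_0\rangle\ge-h\Delta\}$ contains $E$. By the last display, its volume is at most $C\Delta^d(h/r)^{d-1}$. Choose $h=cr(v/\Delta^d)^{1/(d-1)}$, so that this volume is at most $v/2$.

By (16), the step creates a cell that contains $E$ and has volume in $[v/2,v]$ with probability at least
$$cr^{d-1}h\,(v/|K|)^j\ge(q/p)^{\kappa_j}p^{-C\zeta}.$$
Since $q(q/p)^{\kappa_j}=p^{(1+\kappa_j)\eta}$, such a cell is created whp. By Lemma 5(i), the first one wins a later step with probability at most $Cpv\to0$. Its diameter is at least $F^{1-d}q^{-(1+\zeta)/d}\ge p^{-\theta_j-\eta}$. ∎

**Proof of Proposition 9.** Put $v=p^{-1-1/j-\eta}$, with $\eta$ so small that $v\ge\lambda$. Take $\epsilon,i_0,v_0$ as in Section 5.3. Outside an event of probability $2\epsilon+o(1)$, the first cell of volume at most $v$, if there is one, comes from a regular winner with at least $j$ votes.

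Lemma 5(i) gives $\sum_K\pi_j(K)\mathrm D(K)^{-j}\le Ci^j$ at step $i$, the sum being over cells of positive mass. By Lemma 13(i) and (4), the probability of such a cut is at most
$$C\sum_{i<p}v^ji^j\le Cp^{-j\eta}\to0.\qquad∎$$

**Proof of Proposition 10.** Let $\eta$ be small and $\zeta$ much smaller. Put $q=p$ and
$$v=\max(p^{-1-1/j+2\eta},\,n^{-1+\eta}),$$
so that $2\lambda\le v=o(p^{-1-\zeta})$. Call a sample point *used* once it has been a winning vote.

*Few points are used.* By Chernoff's inequality, whp every cell at every step receives at most $C(t_i\mathrm D(K)+\log n)$ votes. Since $t_i\le Cp$, Proposition 6 shows that the number of used points is $\preceq p$.

Consider the cells of volume at least $p^{-1-\zeta}$ in which more than half of the points are used. At any step, their number is $\preceq p^{2+\zeta}/n$. By Lemma 5(iv), they win a given step $i\ge p/2$ with probability $\preceq p^{1+(j+2)\zeta}/n$, which tends to zero. We may therefore add to the definition of a typical step that its winner contains at least $cn|K|$ previously unused points.

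*A small cell is created and survives.* Consider the last $\lceil p^{1-\eta}\rceil$ steps. We have $p^{1-\eta}(vp^{1-\zeta})^j\to\infty$. So by (16), whp some typical step among them cuts from its winner $K$ a cell $A$ of volume in $[v/2,v]$. Take the first such step. By Proposition 6 and Lemma 5(iv), the probability that $A$ or $K\setminus A$ is cut again is at most $Cp^{-\eta+(j+1)\zeta}+o(1)\to0$. This proves the first assertion.

*The jump is large.* We now stop conditioning on the sample. Let $\mathcal H_i$ record the following:

- the vote indices, tie-breaks and normals up to and including step $i$;
- the positions of the points used up to and including step $i$;
- the cell of $\mathcal A_i$ containing each sample point.

Moving an unused point within its cell of $\mathcal A_i$ changes none of this information. So, given $\mathcal H_i$, the unused points are independent, each with law $\mathrm P$ conditioned on its cell. The event that $i$ is the step chosen above belongs to $\mathcal H_i$, and $K$ and $A$ are $\mathcal H_i$-measurable.

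Conditionally, $n\mathrm D(A)$ is therefore a constant plus a binomial variable with variance at least $cnv$. Its atoms have size at most $C(nv)^{-1/2}$. The signed jump between $A$ and $K\setminus A$ is
$$\frac{\mathrm D(A)}{|A|}-\frac{\mathrm D(K)-\mathrm D(A)}{|K\setminus A|},$$
an affine function of $n\mathrm D(A)$ with slope at least $1/(nv)$. Its absolute value is below $p^{-\eta}(nv)^{-1/2}$ with probability at most $C(p^{-\eta}+(nv)^{-1/2})\to0$. Since $\eta$ is arbitrarily small, the second assertion follows. ∎

**Proof of Lemma 11.** All normals are independent with a continuous law, and $d\ge2$. So almost surely no two cutting hyperplanes are parallel. Near a generic point of the boundary piece that carries the jump, all other trees are then constant. Thus $\hat f$ jumps by $\Delta/m$ there, while $f$ is continuous. ∎

### 5.5 Proofs of the Main Results

Since $k$ and $m$ are fixed, a statement that holds whp for one tree holds whp for all $km$ candidates at once. Upper bounds pass to $\hat f$ by convexity of the norm, whatever the selection rule.

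**Proof of Theorem 1.** The first statement follows from Proposition 6 and $\sum|K|=1$. The second follows from Propositions 9 and 10. In particular, whp all cells have volume at least $\lambda$. For $s<\theta_j$, (3) then shows that whp no cell has diameter at least $p^{-s}$. Proposition 8 gives the matching lower bound. ∎

**Proof of Theorem 2.** On $\mathcal E$, the cells of volume below $\lambda$ contribute at most $Cp\lambda\le C\sqrt{p\lambda}$. By (1) and the Cauchy–Schwarz inequality, the other cells contribute at most
$$H\sum_{|K|\ge\lambda}|K|\bigl(|K|\rho(K)\bigr)^{\alpha/d}+\sqrt{p\lambda}.$$
Proposition 6 and (2), with $\chi=1$, show that the sum is $\preceq p^{-\alpha/d}$. ∎

For the lower bounds we need a density that varies along every segment of a given length. Let $g(x)=\sum_{a=1}^d3^{-a}\cos(2\pi x_a)$. On a line with direction $e$, take the least $a$ with $e_a\neq0$. The component of $g$ with frequency $|e_a|$ has amplitude at least $3^{-a}-\sum_{a'>a}3^{-a'}>0$. By analyticity, periodicity and compactness, $g$ oscillates by at least $c$ on every unit segment.

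For $0<\delta<1$, put $N=\lceil2/\delta\rceil$ and
$$f^\delta(x):=1+c_1N^{-\alpha}g(Nx).$$
For a small constant $c_1$, this function belongs to $\mathcal F$. It oscillates by at least $c\delta^\alpha$ on every segment of length $\delta/2$.

**Proof of Theorem 3.** *(i)* Insert Proposition 9 and (3) into (1).

*(ii)* Suppose first that $\gamma\alpha\theta_j\ge(1-\gamma(1+1/j))/2$. Then the second term of $\varepsilon_n$ dominates up to a constant, and the claim follows from Proposition 10 and Lemma 11.

Otherwise $\gamma<j/(j+1)$, and the first term dominates by a power of $n$. Let $\eta'$ be small, put $\delta=p^{-\theta_j-\eta'}$, and take $f_n=f^\delta$. By Proposition 8, whp the tree has a cell of diameter at least $\delta$. At some interior point $x$ of this cell, the error of the tree is at least $c\delta^\alpha$.

Call a cell *long* if its diameter is at least $\delta p^{-\eta'}$, and *short* otherwise. By (3) and Propositions 6 and 9, whp there are at most $p^{C\eta'}$ long cells, and their total volume is at most $p^{-1+C\eta'}$. By (1), the error on short cells is uniformly $o(\delta^\alpha)$.

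Some short cell therefore has interior points within distance $Cp^{(-1+C\eta')/d}$ of $x$. This distance is $o(\delta)$, because $\theta_j<1/d$. Follow a generic segment from $x$ towards such a point until it first enters a short cell. Along the way $f_n$ changes by $o(\delta^\alpha)$, so the tree changes by at least $c\delta^\alpha$. By convexity, the segment crosses each long cell at most once. Hence some jump is at least $c\delta^\alpha p^{-C\eta'}$. Apply Lemma 11 and take $\eta'$ small.

The final assertion follows by maximizing $\min\{\gamma\alpha\theta_j,\ (1-\gamma(1+1/j))/2\}$ over $\gamma$, and using $d_j=(1+1/j)/\theta_j$. ∎

**Proof of Theorem 4.** *(i)* We have $p^{1/4}=(p^{d\theta_1})^{\beta'}$ with $\beta'=(2d-1)/(4d)<1/2$.

*(ii)* The schedule is $j$-small from $p$. Proposition 10 and Lemma 11 show that the error is $\succeq\min(1,\sqrt{p^{1+1/j}/n})$.

We also need a lower bound on the approximation error. By Hölder's inequality and (2),
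$$\sum_{K\in\mathcal A_p,\,|K|\ge\lambda}\operatorname{diam}(K)^{d-1}\le p^{1/d}\Bigl(\sum_{K\in\mathcal A_p,\,|K|\ge\lambda}|K|\rho(K)\Bigr)^{1-1/d}\preceq p^{1/d}.$$
The points of a convex cell $K$ within distance $\delta$ of its boundary have volume at most $C\delta\operatorname{diam}(K)^{d-1}$. The cells of volume below $\lambda$ have total volume $o(1)$. So for $\delta=p^{-1/d-\eta'}$, whp some ball of radius $\delta$ lies in a single cell of each of the $km$ candidates. The forest is constant on this ball, so its error under $f^\delta$ is at least $c\delta^\alpha$.

It remains to note that, for every $p$,
$$\max\Bigl\{p^{-\alpha/d},\ \min\bigl(1,\sqrt{p^{1+1/j}/n}\bigr)\Bigr\}\ge n^{-\alpha/(2\alpha+d+d/j)}.$$

*(iii)* The schedule is $j$-large for every $j$. Apply Theorem 3(i) with $j$ arbitrarily large. ∎

## 6 Conclusion

The number of votes in the adaptive oblique partition does not affect its optimal $L_1$ exponent, but it determines its $L_\infty$ exponent. With few votes, a cut typically passes through a single sample point. Rare cuts then leave very small cells and long slivers, and neither scoring nor averaging a fixed number of trees removes their effect. Each birthday threshold adds one point to the centroid and improves the exponent, up to the minimax value in the limit.

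Three cases remain open: the exact exponent at the thresholds themselves, the exact exponent for a constant schedule $p^\beta$ throughout $1/4<\beta<1$, and forests whose number of trees grows polynomially in $n$.
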